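# Optimally Robust Small Area Estimation: The Sharp Trade-off between Coverage and Length of Empirical Bayes Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlying areas affect both the coverage and the length of empirical Bayes confidence intervals in the Fay–Herriot model. Kurisu, Ishihara and Sugasawa (2021) bounded the coverage error of their $\gamma$-divergence interval by $O((\omega\rho)^{1/4}+\gamma)$, where $\omega$ is the contamination ratio and $\rho$ is small for well separated outliers. This paper constructs a data-driven interval for which the term $\gamma$ disappears and $1/4$ is replaced by an explicit exponent $a_\gamma>1/(1+\gamma)$. With $m$ areas, the coverage error is at most $(\omega\rho)^{a_\gamma-o(1)}+O(m^{-k})$, for any prescribed $k$ and simultaneously for all $\gamma\in(0,1]$. We also bound the excess length over the oracle interval. Matching lower bounds show that $a_\gamma$ is the optimal exponent for coverage and length together.

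## 1 Introduction

An estimate computed from the sample of one small area is often too noisy to be useful, so areas are usually linked through a model. The standard choice is that of Fay and Herriot (1979),
$$
y_i\mid\theta_i\sim N(\theta_i,D_i),\qquad \theta_i\sim N(x_i^\top\beta,A),\qquad i=1,\dots,m. \tag{1}
$$
Here $y_i$ is the direct estimate of $\theta_i$, the variance $D_i\in[D_L,D_U]$ and the covariates $x_i\in\mathbb R^p$ are observed, and $\psi=(\beta,A)$ is unknown. Under (1), the intervals of Cox (1975) and Morris (1983) are shorter than direct intervals. A few areas far from the regression surface can destroy this gain.

Robust point estimators were developed by Sinha and Rao (2009) and Sugasawa (2020), among others. Kurisu, Ishihara and Sugasawa (2021), hereafter KIS, studied intervals when a fraction $\omega$ of the $\theta_i$ come from another distribution $\delta$. Their Theorem 4 gives coverage $1-\alpha+O((\omega\rho_\gamma)^{1/4}+\gamma)$, with $\rho_\gamma$ as in (2) below. It assumes a second moment for $\delta$, conditions on an estimating equation, and $\omega\rho_\gamma=O(m^{-\zeta})$ with $\zeta<1/2$. The tuning parameter $\gamma$ is nonrandom and bounded away from zero, so the bound does not vanish. The theorem says nothing about length. KIS also left open whether second-order accuracy is possible in the presence of outliers.

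We improve this theorem in three ways, in the same model and with the same $\rho_\gamma$.

First, we give a data-driven interval whose coverage error is at most $(\omega\rho_\gamma)^{a_\gamma-o(1)}+O(m^{-k})$ for every $\gamma\in(0,1]$, where
$$
a_\gamma=\frac{A+(1+\gamma)D_U}{(1+\gamma)A+(1+2\gamma)D_U}>\frac1{1+\gamma}\ge\frac12 .
$$
No moments of $\delta$ are needed. Since $k$ is arbitrary, second and higher orders of accuracy are attainable under contamination.

Second, the interval is never longer than the direct one. In the regime of KIS, its excess length in non-outlying areas obeys a bound with the same exponent $a_\gamma$.

Third, we prove that no confidence set achieves a larger exponent for both errors, even if it knows the whole data distribution.

We close with other related work. Coverage error $O(m^{-3/2})$ is available under normality (Chatterjee et al., 2008; Yoshimori and Lahiri, 2014) and for random effects of known parametric form (Chen et al., 2024). The intervals of Armstrong et al. (2022) are asymptotically valid under moment restrictions, but distant outliers inflate the moments on which they rely. Burris and Hoff (2020) obtain exact coverage for each value of $\theta_i$ by giving up the oracle length. Among nonparametric methods, Xie (2026) obtains logarithmic coverage errors for Sobolev priors, and Kim and Sen (2026) estimate shortest sets for Gaussian-smoothed priors. Wang et al. (2026) treat a similar contamination model, but their target is the common location. To our knowledge, the optimal rate for intervals for $\theta_i$ in the model of KIS was not known.

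## 2 Robust intervals with an adaptive threshold

### 2.1 Contaminated Fay–Herriot models and existing intervals

We use the contamination model of Huber (1964). Let $B_i$ be a Bernoulli($\omega$) variable independent of $(x_i,D_i)$. Given $(x_i,D_i,B_i)$, let $\theta_i\sim N(x_i^\top\beta_*,A_*)$ if $B_i=0$, and $\theta_i\sim\delta$ if $B_i=1$. In both cases $y_i\mid\theta_i\sim N(\theta_i,D_i)$. The probability measure $\delta$ is arbitrary.

**Condition 1.** The areas are i.i.d., and $0<D_L\le D_i\le D_U<\infty$.

**Condition 2.** The $x_i$ lie in a compact set $\mathcal X$, and the eigenvalues of $\Sigma=E[x_ix_i^\top]$ are at least $\lambda_0>0$.

**Condition 3.** The parameter $\psi_*=(\beta_*,A_*)$ lies in a compact set $\Psi\subset\mathbb R^p\times(0,\infty)$, and $\omega\le\bar\omega$ for some $\bar\omega\in(0,1)$.

The sets and bounds in these conditions are taken as known. Write $\phi(\cdot;\mu,v)$ for the $N(\mu,v)$ density, and $\phi,\Phi$ for the standard normal density and distribution function. The separation measure of KIS is
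$$
\rho_\gamma=\max_{j\in\{0,1,2\}}\ \sup_{x,D}\iint\phi(y;\theta,D)\,\phi(y;x^\top\beta_*,A_*+D)^\gamma\,|y-x^\top\beta_*|^j\,dy\,\delta(d\theta). \tag{2}
$$
Suprema over $(x,D)$ always run over $\mathcal X\times[D_L,D_U]$.

Fix a target area $i$. All probabilities below are conditional on $(x_i,D_i)=(x,D)$. Put $z=\Phi^{-1}(1-\alpha/2)$ and
$$
\tilde\theta(y;\psi)=\frac{Ay+Dx^\top\beta}{A+D},\qquad s(A)^2=\frac{AD}{A+D}.
$$
The direct interval is $y_i\pm z\sqrt D$. The oracle interval is $\tilde\theta(y_i;\psi_*)\pm zs(A_*)$. It has the smallest expected length among sets with coverage $1-\alpha$ in a non-outlying area; see (S9).

The interval of KIS is defined as follows. Let $r=y_i-x^\top\beta$, $v=A+D$ and $w_\gamma=\phi(r;0,v)^\gamma(2\pi v)^{\gamma^2/\{2(1+\gamma)\}}$. Then
$$
I^{(\gamma)}=\Big(y_i-\frac{w_\gamma Dr}{v}\Big)\pm zs_\gamma,\qquad s_\gamma^2=D+\frac{w_\gamma D^2}{v^2}(\gamma r^2-v).
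$$
Its coverage error of order $\gamma$ is present even when nothing is estimated.

**Proposition 1.** *At $\psi=\psi_*$, as $\gamma\to0$,*
$$
P(\theta_i\in I^{(\gamma)}\mid B_i=0)=1-\alpha+\frac{z\phi(z)D}{2A_*}\big[3+\log\{2\pi(A_*+D)\}\big]\gamma+o(\gamma).
$$

The coefficient is positive under the assumption $A_*+D_L>(2\pi)^{-1}e^{-3}$ of KIS, which agrees with the sign they expected. Removing this term therefore requires a different interval.

### 2.2 Calibrated empirical Bayes confidence intervals

From now on we choose units so that $D_U=1$. This changes $\rho_\gamma$ by a bounded factor. Let $m\ge4$, and take three disjoint groups of $n=\lfloor(m-1)/3\rfloor$ areas other than $i$.

We estimate $\psi$ by Stein's method of moments (Ebner et al., 2023; Fischer et al., 2023), using a test function that vanishes at outliers. For a constant $K$, let
$$
h(y,x)=\min\{1,(K-|y|)_+\}\,(x^\top,y)^\top .
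$$
Let $h_j$ and $h_j'$ be the values of $h$ and $\partial h/\partial y$ at $(y_j,x_j)$. Define the bounded statistic $S_j=(M_j,v_j)$ by
$$
M_j=(h_jx_j^\top,\ h_j')\in\mathbb R^{(p+1)\times(p+1)},\qquad v_j=y_jh_j-D_jh_j' .
$$
Write $E_0$ for expectation given that the area in question is non-outlying. Gaussian integration by parts gives $E_0v_j=(E_0M_j)\psi_*$. Moreover, uniformly under Conditions 1–3,
$$
E_0M_j\to\begin{pmatrix}\Sigma&0\\ \beta_*^\top\Sigma&1\end{pmatrix}\qquad(K\to\infty).
$$
Fix $K$ so large that $(E_0M_j)^{-1}$ is uniformly bounded. Then $(1-\omega)E_0S_j$ lies in a known compact set $\mathcal K$ of pairs $(M,v)$ with $M$ invertible and $M^{-1}v\in\Psi$.

Let $\Psi^+\subset\mathbb R^p\times(0,\infty)$ be compact and convex, with $\Psi$ in its interior. Interpolate between $M^{-1}v$ and a fixed point of $\Psi$ by a smooth cutoff around $\mathcal K$. This gives a smooth map $G$ into $\Psi^+$, with bounded derivatives, that equals $M^{-1}v$ on $\mathcal K$. In particular,
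$$
G\big((1-\omega)E_0S_j\big)=\psi_*. \tag{3}
$$
Let $\tilde\psi=(\tilde\beta,\tilde A)$ and $\hat\psi$ be the values of $G$ at the averages of $S_j$ over groups 1 and 3, respectively.

Section 2.3 defines a threshold $\hat T$ from groups 1 and 2. With $R=\{y:|y-x^\top\tilde\beta|\le\hat T\}$, our interval is
$$
\hat I=\begin{cases}\tilde\theta(y_i;\hat\psi)\pm\hat q,&y_i\in R,\\ y_i\pm z\sqrt D,&y_i\notin R.\end{cases} \tag{4}
$$
Reverting to the standard interval when the data contradict the prior is a familiar device (e.g. Farchione and Kabaila, 2008). What matters here is the choice of $\hat q$ and $\hat T$.

To define $\hat q$, hold $R$ fixed. Let $H(q,\psi',\psi)$ be the coverage of (4), with $(q,\psi')$ in place of $(\hat q,\hat\psi)$, under model (1) with parameter $\psi$:
$$
H(q,\psi',\psi)=\int_R\Big\{\Phi\Big(\frac{\Delta+q}{s(A)}\Big)-\Phi\Big(\frac{\Delta-q}{s(A)}\Big)\Big\}\phi(y;x^\top\beta,A+D)\,dy+b(\psi).
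$$
Here $\Delta=\tilde\theta(y;\psi')-\tilde\theta(y;\psi)$ and $b(\psi)=P_\psi(y_i\notin R,\ |y_i-\theta_i|\le z\sqrt D)$. The solution of $H(q,\psi,\psi)=1-\alpha$ is
$$
q_0(\psi)=s(A)\,\Phi^{-1}\Big(\frac12+\frac{1-\alpha-b(\psi)}{2P_\psi(y_i\in R)}\Big)=zs(A)+O\{P_\psi(y_i\notin R)\}. \tag{5}
$$
Since $0<s(A)<\sqrt D$, there is a constant $T_0\ge1$ with the following property. Whenever $\hat T\ge T_0$ and $\psi\in\Psi^+$, we have $P_\psi(y_i\in R)\ge1/2$, and $q_0(\psi)$ stays a fixed distance inside $(0,z\sqrt D)$.

Fix an integer $k\ge1$ and set
$$
\hat q=q_0(\hat\psi)+\sum_{l=1}^{k-1}n^{-l}\hat q_l,\quad\text{truncated to }[0,z\sqrt D].
$$
The corrections $\hat q_l$ are functions of sample moments of $S_j$ in group 3, given by the recursion (S4). They are an analytic form of iterated calibration (Beran, 1987; Hall and Martin, 1988). None is needed for $k=1$.

Let $L=\sup\{|x^\top\beta|:x\in\mathcal X,\ \psi\in\Psi^+\}$.

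**Proposition 2.** *For every sample, $|\hat I|\le2z\sqrt D$. If $|\theta|>\hat T+L+z$, then $\theta\in\hat I$ if and only if $|y_i-\theta|\le z\sqrt D$.*

### 2.3 Adaptation of the threshold

By Proposition 2, an outlier is treated correctly once its true value is beyond the threshold, even if its observation falls in $R$. We therefore seek a large threshold below which little outlying mass lies. Contamination near $u$ produces excess residuals near each $\ell\le u$, damped by a factor of about $e^{-(u-\ell)^2/2}$. A bound on any one of these excesses then bounds the contamination. Constraining a prior through confidence bounds on the marginal is in the spirit of Ignatiadis and Wager (2022).

Let $\tilde V=\tilde A+1$, $\varepsilon=m^{-1/2}\log m$, $\bar T=(2\tilde V\log m)^{1/2}$, and let $Z$ be an independent standard normal variable. For $\ell=0,1,\dots$, define
$$
\hat p_\ell=\frac1n\sum_{j\in\text{group 2}}P_Z\big(\ell\le|y_j-x_j^\top\tilde\beta+\sqrt{1-D_j}\,Z|<\ell+1\big),\qquad g_\ell=P_Z\big(\ell\le\tilde V^{1/2}|Z|<\ell+1\big),
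$$
where $P_Z$ integrates over $Z$ only. Put
$$
\hat d_\ell=\hat p_\ell-\frac{\hat p_0}{g_0}\,g_\ell,\qquad U_\ell=|\hat d_\ell|+\varepsilon e^{-\ell^2/(4\tilde V)}+\varepsilon^2 .
$$
Call an integer $u\ge1$ *cleared* if some integer $\ell\in[\tilde Vu/(\tilde V+1),\,u]$ satisfies
$$
U_\ell\,e^{(u-\ell)^2/2}\le e^{u-u^2/(2\tilde V)}. \tag{6}
$$
Let $u^*$ be the smallest integer in $[1,\bar T]$ that is not cleared, with $u^*=\bar T$ if there is none. We take $\hat T=\max(T_0,u^*)$. The construction does not use $\gamma$, $\omega$ or $\delta$.

## 3 Asymptotic properties

For a confidence set $I$ with Lebesgue measure $|I|$, define the coverage error and the excess length by
$$
\begin{aligned}
\mathrm{CE}(I)&=\sup_{x,D}\Big\{\big|P(\theta_i\in I\mid B_i=0)-(1-\alpha)\big|+\omega\int\big|P(\theta_i\in I\mid\theta_i=\theta)-(1-\alpha)\big|\,\delta(d\theta)\Big\},\\
\mathrm{EL}(I)&=\sup_{x,D}\big\{E_0|I|-2zs(A_*)\big\}_+ .
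\end{aligned}
$$
We have $|P(\theta_i\in I)-(1-\alpha)|\le\mathrm{CE}(I)$, with or without conditioning on $(x_i,D_i)$. Thus CE dominates the error bounded by KIS, and it does not let errors in outlying and non-outlying areas cancel. In the upper bounds, constants depend only on $k$, $\alpha$ and the sets and bounds in Conditions 1–3.

### 3.1 Properties without outlying areas

**Theorem 1.** *Under Conditions 1–3 with $\omega=0$, we have $\mathrm{CE}(\hat I)\le Cm^{-k}$ and $\mathrm{EL}(\hat I)\le Cm^{-1}$.*

The order $m^{-1}$ is optimal by Theorem 3(ii). Hence robustness costs nothing in rate when (1) holds.

### 3.2 Properties with outlying areas

Let $a_\gamma$ be the exponent of Section 1 at $A=A_*$, and write
$$
\Lambda_C(\eta,a)=\eta^a\exp\big\{C\sqrt{\log(1/\eta)}\big\},
$$
which is $\eta^{a-o(1)}$ as $\eta\to0$. The following is our main result.

**Theorem 2.** *Under Conditions 1–3 there is a constant $C$ such that the following hold for all $m\ge4$, all $\gamma,\eta\in(0,1]$, and all $(\psi_*,\omega,\delta)$ with $\omega\rho_\gamma\le\eta$.*

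*(i) The coverage error satisfies*
$$
\mathrm{CE}(\hat I)\le C\{\Lambda_C(\eta,a_\gamma)+m^{-k}\}. \tag{7}
$$
*In non-outlying areas, $|P(\theta_i\in\hat I\mid B_i=0)-(1-\alpha)|\le C(\eta+m^{-k})$.*

*(ii) If $\eta\ge m^{-1/2}$, then*
$$
\mathrm{EL}(\hat I)\le C\{\Lambda_C(\eta,a_\gamma)+m^{-1}\}. \tag{8}
$$
*For every $\eta$, (8) holds with $1/(1+\gamma)$ in place of $a_\gamma$.*

*(iii) Suppose that $(\gamma,\eta)$ is known. Replace $u^*$ by $\min[\bar T,\{2\tilde V\tilde a_\gamma\log(1/\eta)\}^{1/2}]$, where $\tilde a_\gamma$ is $a_\gamma$ evaluated at $\tilde A$. Then (7) and (8) both hold for every $\eta$.*

In the regime $\omega\rho_\gamma=O(m^{-\zeta})$, $\zeta<1/2$, both errors of the data-driven interval are at most $m^{-a_\gamma\zeta+o(1)}$. The bound of KIS is $O(m^{-\zeta/4}+\gamma)$ and concerns coverage alone. For $A_*=1$, $D_U=2$ and $\gamma=0.2$, values typical of their simulations, $a_\gamma=0.85$.

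Since $a_\gamma$ is bounded away from $1/2$, (7) gives coverage error $O(m^{-k})$ whenever $\omega\rho_\gamma\le m^{-2k}$. This allows any fixed contamination ratio $\omega\le\bar\omega$, provided the outliers lie beyond a large multiple of $\sqrt{\log m}$.

### 3.3 Optimality of the rates

The next theorem applies to all measurable, possibly randomized, confidence sets. It uses only the overall undercoverage
$$
\mathrm{UC}(I)=\sup_{x,D}\{1-\alpha-P(\theta_i\in I)\}_+\le\mathrm{CE}(I).
$$

**Theorem 3.** *Assume Conditions 1–3 and $\alpha<1/2$. Fix $\gamma\in(0,1]$ and an interior point $\psi_*$ of $\Psi$. There is $c>0$ such that the following hold for every $m$.*

*(i) For each $\eta\in(0,c]$ there is $(\omega,\delta)$ with $\omega\rho_\gamma\le\eta$ under which every confidence set satisfies*
$$
\mathrm{UC}(I)+\mathrm{EL}(I)\ge c\,\Lambda_c(\eta,a_\gamma).
$$
*The set may depend on $(\psi_*,\omega,\delta)$.*

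*(ii) Let $\omega=0$. For every confidence set there is $\beta$ with $(\beta,A_*)\in\Psi$ at which $\mathrm{UC}(I)+\mathrm{EL}(I)\ge c/m$.*

Consider the models with a given $A_*$ and $\omega\rho_\gamma\le\eta$, for small $\eta$. By Theorems 2 and 3, the minimax value of $\mathrm{CE}+\mathrm{EL}$, and also that of $\mathrm{UC}+\mathrm{EL}$, is of order
$$
\frac1m+\eta^{a_\gamma}\exp\Big\{\Theta\big(\sqrt{\log(1/\eta)}\big)\Big\}.
$$
In particular, the subpolynomial factor cannot be dropped.

The data-driven interval attains this rate for $\eta\ge m^{-1/2}$ without knowing $(\gamma,\eta)$. Some restriction on $\eta$ is unavoidable.

**Theorem 4.** *Let $\alpha<1/2$, $\mathcal X=\{1\}$ and $D_L=D_U=1$. Fix $\gamma\in(0,1]$ and a known $\psi_*$. There is $\xi>0$ such that, for all large $m$, no confidence set satisfies*
$$
\mathrm{CE}(I)+\mathrm{EL}(I)\le m^{\xi}\{m^{-1}+(\omega\rho_\gamma)^{a_\gamma}\}
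$$
*simultaneously for all $\omega\le\bar\omega$ and all $\delta$.*

## 4 Discussion

The exponent $a_\gamma$ balances two costs of a threshold $T$. Non-outlying observations exceed $T$ with probability about $\exp[-T^2/\{2(A_*+D_U)\}]$, which costs length. Outlying true values below $T$ can have mass about $\omega\rho_\gamma\exp[\gamma T^2/\{2(A_*+(1+\gamma)D_U)\}]$, which costs coverage. Theorem 3 shows that every confidence set faces this balance.

Two matters remain open. The best excess length attainable adaptively for $\omega\rho_\gamma<m^{-1/2}$ is constrained by Theorems 2 and 4, but is not determined throughout that range. Also, our results concern rates. We have not optimized the constants or the sample splitting, and we make no claim about numerical performance for small $m$.

---

# Supplementary Material

## S1 Proofs for Section 2

### S1.1 Proof of Proposition 1

Write $s=s(A_*)$ and $\Delta_\gamma=(1-w_\gamma)Dr/v$. Given $y_i$ and $B_i=0$, the coverage is
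$$
\Phi\{(\Delta_\gamma+zs_\gamma)/s\}-\Phi\{(\Delta_\gamma-zs_\gamma)/s\}.
$$
Since $w_\gamma\le(2\pi v)^{-\gamma/\{2(1+\gamma)\}}$, we have $s_\gamma^2\ge s^2/2$ for all $r$ when $\gamma$ is small. The $\gamma$-derivative of the display is then bounded by a polynomial in $|r|$, so we may differentiate under the expectation.

At $\gamma=0$ we have $\Delta_0=0$ and $s_0=s$. The terms in $\partial_\gamma\Delta_\gamma$ cancel, and the derivative equals $z\phi(z)\,\partial_\gamma(s_\gamma^2)/s^2$. Also, at $\gamma=0$,
$$
\partial_\gamma w_\gamma=-\tfrac12\{\log(2\pi v)+r^2/v\},\qquad \partial_\gamma(s_\gamma^2)=\frac{D^2}{2v}\{\log(2\pi v)+3r^2/v\}.
$$
The claim follows from $E_0r^2=v$ and $s^2=A_*D/v$. ∎

### S1.2 Proof of Proposition 2

The length bound follows from the truncation of $\hat q$. If $y_i\notin R$, then $\hat I$ is the direct interval. If $y_i\in R$, then $|y_i|\le\hat T+L$. The same bound holds for $\tilde\theta(y_i;\hat\psi)$, which is a convex combination of $y_i$ and $x^\top\hat\beta$. Both $\hat I$ and the direct interval have half-length at most $z$, so neither contains $\theta$. ∎

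## S2 Proofs for Section 3

Positive constants $c,C$ may change from line to line. Put
$$
\nu=\omega\delta,\qquad V=A_*+1,\qquad\kappa=\frac{\gamma V}{V+\gamma}<\gamma,\qquad t_\kappa=\Big\{\frac{2V\log(1/\eta)}{1+\kappa}\Big\}^{1/2},
$$
and define $t_\gamma\le t_\kappa$ in the same way with $\gamma$ in place of $\kappa$. Then $a_\gamma=1/(1+\kappa)$, and
$$
e^{-t_\kappa^2/(2V)}=\eta\,e^{\kappa t_\kappa^2/(2V)}=\eta^{a_\gamma}. \tag{S1}
$$

### S2.1 Proofs of Theorems 1 and 2

Theorem 1 follows from Theorem 2 by letting $\eta\to0$. For Theorem 2, note that $\mathrm{CE}(\hat I)\le2$ and $\mathrm{EL}(\hat I)\le2z$. After enlarging $C$, we may therefore assume that $\eta$ and $1/m$ are below any given constant. We first prove three lemmas.

**Lemma S1.** *We have $\|G(ES_j)-\psi_*\|\le C\eta$. Moreover, for $t\ge0$,*
$$
\int P(|\theta+Z|\le t)\,\nu(d\theta)\le C\eta\,e^{\gamma t^2/(2V)+Ct},\qquad\nu(|\theta|\le t)\le C\eta\,e^{\kappa t^2/(2V)+Ct}. \tag{S2}
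$$

*Proof.* The term $j=0$ of (2) gives, for all $(x,D)$,
$$
\int E\exp\Big\{-\frac{\gamma(\theta+\sqrt DZ-x^\top\beta_*)^2}{2(A_*+D)}\Big\}\nu(d\theta)\le C\eta .
$$
By Markov's inequality, $P(B_j=1,|y_j|\le K)\le C\eta$. The statistic $S_j$ is bounded and vanishes for $|y_j|>K$, so $\|ES_j-(1-\omega)E_0S_j\|\le C\eta$. The first claim follows from (3), because $G$ is Lipschitz.

Now take $D=1$. Markov's inequality gives the first bound in (S2). The inner expectation equals $(1+\gamma/V)^{-1/2}\exp\{-\kappa(\theta-x^\top\beta_*)^2/(2V)\}$, so Markov's inequality for $\nu$ gives the second. ∎

We next define the corrections $\hat q_l$. Condition on groups 1 and 2, so that $R$ is fixed. Let $Q,Q'$ denote laws on a fixed cube containing the range of $S_j$. Let $Q_n$ be the empirical law of $n$ draws from $Q$.

Call $F(Q',Q,t)$ *smooth* if it is a $C^\infty$ function of $t\in[0,1]$ and of finitely many moments of $Q'$ and $Q$, and if it and each of its derivatives are bounded on bounded sets, uniformly in $(R,x,D)$. For such $F$,
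$$
E\,F(Q_n,Q,1/n)=\sum_{l=0}^{k-1}n^{-l}[F]_l(Q)+O(n^{-k}),\qquad[F]_0(Q)=F(Q,Q,0), \tag{S3}
$$
with smooth coefficients $[F]_l$ and a uniform remainder.

To verify (S3), expand $F$ to order $2k-1$ in the sample moments around their means. These are averages of bounded i.i.d. variables, so the expected remainder is $O(n^{-k})$. Each mixed central moment of the averages is a polynomial in $1/n$ without constant term, whose coefficients are polynomials in the moments of $Q$. Expanding also in $t=1/n$ and collecting powers gives (S3).

The function $H$ has derivatives of all orders, bounded for bounded $q$ and $\psi,\psi'\in\Psi^+$, uniformly in $(R,x,D)$. Indeed, each derivative of the integrands over $R$ and $R^c$ is dominated by a polynomial in $|y|$ times a fixed Gaussian density. By the choice of $T_0$, the function $q_0$ has the same property, and
$$
\partial_qH(q_0(\psi),\psi,\psi)=\frac{2P_\psi(y_i\in R)\,\phi\{q_0(\psi)/s(A)\}}{s(A)}\ge c .
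$$
Write $\psi(Q)=G(E_QS)$ and $q_0(Q)=q_0(\psi(Q))$. For $l\ge1$, define recursively
$$
F_l(Q',Q,t)=H\Big(\sum_{j=0}^{l-1}t^jq_j(Q'),\psi(Q'),\psi(Q)\Big),\qquad q_l(Q)=-\frac{[F_l]_l(Q)}{\partial_qH(q_0(Q),\psi(Q),\psi(Q))}. \tag{S4}
$$
By induction, all these functions are smooth. We set $\hat q_l=q_l(Q_n)$, where $Q_n$ is the empirical law of $S_j$ in group 3.

**Lemma S2.** *Conditionally on groups 1 and 2,*
$$
|P(\theta_i\in\hat I\mid B_i=0)-(1-\alpha)|\le C(\eta+m^{-k}),\qquad E_0|\hat I|\le2zs(A_*)+C\{\eta+m^{-1}+P_{\psi_*}(y_i\notin R)\}.
$$

*Proof.* We claim that $[F_l]_0=1-\alpha$ and $[F_l]_j=0$ for $1\le j<l$. For $l=1$ this is the definition of $q_0$.

The integral form of the mean value theorem gives $F_{l+1}-F_l=t^lN_l$, where $N_l$ is smooth and
$$
N_l(Q,Q,0)=q_l(Q)\,\partial_qH(q_0(Q),\psi(Q),\psi(Q))=-[F_l]_l(Q).
$$
Passing from $F_l$ to $F_{l+1}$ thus preserves the coefficients of order below $l$ and cancels that of order $l$. This proves the claim.

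Let $Q$ be the law of $S_j$ in the contaminated model. The corrections sum to $O(1/n)$ for every sample, so the truncation of $\hat q$ is inactive for large $m$. Applying (S3) to $F_k$ gives
$$
EH(\hat q,\hat\psi,\psi(Q))=1-\alpha+O(m^{-k}).
$$
Area $i$ is independent of the three groups, so its coverage given $B_i=0$ is $EH(\hat q,\hat\psi,\psi_*)$. By Lemma S1, the two expectations differ by $O(\eta)$.

Similarly, (S3) and Lemma S1 give $E\hat q=q_0(\psi_*)+O(\eta+m^{-1})$. Combine this with (5) and $E_0|\hat I|\le2E\hat q+2zP_{\psi_*}(y_i\notin R)$. ∎

We turn to the threshold. Given group 1, the mean of $\hat p_\ell$ is $p_\ell=(1-\omega)g_\ell^*+d_\ell$, where
$$
g_\ell^*=P\big(\ell\le|x_j^\top(\beta_*-\tilde\beta)+\sqrt VZ|<\ell+1\big),\qquad d_\ell=\int P\big(\ell\le|\theta-x_j^\top\tilde\beta+Z|<\ell+1\big)\nu(d\theta).
$$
These probabilities are over $(x_j,Z)$. Let $\Omega$ be the event that
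$$
\|\tilde\psi-\psi_*\|\le C(\eta+\varepsilon)\quad\text{and}\quad|\hat p_\ell-p_\ell|\le\varepsilon\sqrt{p_\ell}+\varepsilon^2\ \text{ for all }\ell\le\bar T .
$$
Hoeffding's inequality and Lemma S1 control the first requirement. The summands of $\hat p_\ell$ lie in $[0,1]$, so by Bernstein's inequality each of the other requirements fails with probability at most $2e^{-3n\varepsilon^2/8}$. Since $n\varepsilon^2\asymp(\log m)^2$, we get $P(\Omega^c)\le Cm^{-k}$.

We shall also use that
$$
u^2(\eta+\varepsilon)\le C\qquad\text{for }0\le u\le\min(\bar T,t_\kappa). \tag{S5}
$$
On $\Omega$ and in this range, interchanging $V$ and $\tilde V$ in the exponents below costs only a constant factor.

Put $V'=V+\frac12\min(1,\min_\Psi A)$. Because $V^2=V+A_*V$ and $\eta+\varepsilon$ is small, on $\Omega$ we have
$$
\tilde V+c\le V'\le\min(2\tilde V,\ \tilde V^2-c).
$$

**Lemma S3.** *On $\Omega$, for all $\ell\le\bar T$,*
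$$
d_\ell\le C\{U_\ell+\eta e^{-\ell^2/(2V')}\}, \tag{S6}
$$
$$
U_\ell\le C\{\eta e^{\gamma\ell^2/(2V)+C\ell}+\varepsilon e^{-\ell^2/(4\tilde V)}+\varepsilon^2\}. \tag{S7}
$$

*Proof.* We have $g_\ell\le e^{-\ell^2/(2\tilde V)}$. The mean value theorem, applied to the normal density as a function of its mean and variance, gives
$$
|g_\ell^*-g_\ell|\le C(\eta+\varepsilon)e^{-\ell^2/(2V')}.
$$
By (S2) with $t=\ell+1+L$, we have $d_\ell\le C\eta e^{\gamma\ell^2/(2V)+C\ell}$. Taking $\ell=0$ and using $g_0\ge c$, we obtain $|\hat p_0/g_0-(1-\omega)|\le C(\eta+\varepsilon)$.

Next, $p_\ell\le g_\ell+|g_\ell^*-g_\ell|+d_\ell$ and $\varepsilon\sqrt t\le(t+\varepsilon^2)/2$. Hence
$$
|\hat p_\ell-p_\ell|\le\varepsilon\sqrt{g_\ell}+\tfrac12|g_\ell^*-g_\ell|+\tfrac12d_\ell+2\varepsilon^2 .
$$
Insert these bounds into
$$
\hat d_\ell-d_\ell=(\hat p_\ell-p_\ell)+(1-\omega)(g_\ell^*-g_\ell)+(1-\omega-\hat p_0/g_0)g_\ell .
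$$
Using $V'\le2\tilde V$, we find
$$
|\hat d_\ell-d_\ell|\le\tfrac12d_\ell+C\{\eta e^{-\ell^2/(2V')}+\varepsilon e^{-\ell^2/(4\tilde V)}+\varepsilon^2\}.
$$
Both claims follow from this and the bound on $d_\ell$. ∎

**Proof of Theorem 2(i).** Lemma S2 handles non-outlying areas. The threshold is independent of area $i$, so Proposition 2 gives
$$
|P(\theta_i\in\hat I\mid\theta_i=\theta)-(1-\alpha)|\le P(|\theta|\le\hat T+L+z).
$$
Integrate against $\nu$ and recall that $P(\Omega^c)\le Cm^{-k}$. It then suffices to show that, on $\Omega$,
$$
\nu(|\theta|\le\hat T+L+z)\le C\Lambda_C(\eta,a_\gamma).
$$
By (S1) and (S2), this bound holds with $t_\kappa+1$ in place of $\hat T$. We may thus assume $\hat T>t_\kappa+1$.

For small $\eta$ we have $t_\kappa\ge T_0$. Hence $\hat T=u^*\le\bar T$, and every integer $u\in[t_\kappa,\hat T)$ is cleared. The corresponding shells $\mathcal S_u=\{u\le|\theta|\le u+L+z+1\}$ cover $\{t_\kappa+1\le|\theta|\le\hat T+L+z\}$.

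Fix such a $u$, and let $\ell$ satisfy (6). For positive $\theta\in\mathcal S_u$, the density of $\theta-x_j^\top\tilde\beta+Z$ is at least $\phi(u-\ell+C)$ on $[\ell,\ell+1)$. The case of negative $\theta$ is symmetric. Therefore
$$
d_\ell\ge c\,e^{-(u-\ell)^2/2-Cu}\,\nu(\mathcal S_u).
$$
The range of $\ell$ gives $u-\ell\le\ell/\tilde V$ and $\ell\ge u/2$. Since $V'\le\tilde V^2-c$, it follows that $(u-\ell)^2/2-\ell^2/(2V')\le-cu^2$. Now (S6) and (6) yield
$$
\nu(\mathcal S_u)\le Ce^{Cu}\{e^{-u^2/(2\tilde V)}+\eta e^{-cu^2}\}.
$$
The sum of the right side over $u\ge t_\kappa$ is at most $C\{e^{Ct_\kappa-t_\kappa^2/(2\tilde V)}+\eta\}$. By (S5) and (S1), this is at most $C\Lambda_C(\eta,a_\gamma)$. ∎

**Proof of Theorem 2(ii).** By Lemma S2, it suffices to bound $P_{\psi_*}(y_i\notin R)$ on $\Omega$. Since $A_*+D\le V$, this probability is at most $\exp[-\{\hat T-C(\eta+\varepsilon)\}_+^2/(2V)]$. Using (S5) and $e^{-\bar T^2/(2\tilde V)}=1/m$, we obtain, for $0\le\tau\le t_\kappa$,
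$$
\hat T\ge\min(\tau,\bar T)\quad\Longrightarrow\quad P_{\psi_*}(y_i\notin R)\le C\{e^{-\tau^2/(2V)}+m^{-1}\}. \tag{S8}
$$
The premise holds if every positive integer $u\le\min(\tau,\bar T)$ is cleared.

For general $\eta$, take $\tau=t_\gamma-C_1$, with $C_1$ a large constant, and take $\ell=u$. By (S7) and (S5), the ratio of the left side of (6) to the right side is at most
$$
C\big\{\eta e^{(1+\gamma)u^2/(2V)+Cu}+\varepsilon e^{u^2/(4\tilde V)-u}+\varepsilon^2e^{u^2/(2\tilde V)-u}\big\}.
$$
We have $t_\gamma^2-u^2\ge C_1t_\gamma$, so the first term is at most $e^{-t_\gamma}$ when $C_1$ is large. The other two terms are convex in $u$ and are thus largest at $u=0$ or $u=\bar T$. Each is at most $\max\{\varepsilon,(\log m)^2e^{-\bar T}\}$, which tends to zero.

The ratio is therefore below one for small $\eta$ and large $m$, and $u$ is cleared. Then (S8) gives the bound with exponent $1/(1+\gamma)$.

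Now let $\eta\ge m^{-1/2}$. The function $t\log(1/t)$ increases on $(0,1/e)$, so $\varepsilon\le2\eta\log(1/\eta)$. Take $\tau=t_\kappa-C_1$ and $\ell=\lceil\tilde Vu/(\tilde V+\gamma)\rceil$. This $\ell$ is admissible in (6) because $\gamma\le1$. It satisfies
$$
\frac{\gamma\ell^2}{2\tilde V}+\frac{(u-\ell)^2}{2}\le\frac{\gamma u^2}{2(\tilde V+\gamma)}+C,
$$
since the left side is a quadratic in $\ell$ minimized at $\tilde Vu/(\tilde V+\gamma)$.

By (S7), (S5) and $\gamma/(V+\gamma)=\kappa/V$, the ratio in (6) is at most
$$
C\eta\log(1/\eta)\,e^{(1+\kappa)u^2/(2V)+Cu}\le C\log(1/\eta)\,e^{-t_\kappa}<1
$$
for large $C_1$ and small $\eta$. Then (S8) and (S1) give (8). ∎

**Proof of Theorem 2(iii).** Let $\tilde t=\{2\tilde V\tilde a_\gamma\log(1/\eta)\}^{1/2}$. On $\Omega$ we have $\tilde t/t_\kappa=1+O(\eta+\varepsilon)$. Hence $|\tilde t-t_\kappa|\le C$ whenever one of the two is at most $\bar T$. It follows that
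$$
\min(t_\kappa-C,\bar T)\le\hat T\le t_\kappa+C .
$$
The upper bound gives (7), by Lemma S2, Proposition 2, (S1) and (S2). The lower bound gives (8), by Lemma S2 and (S8). ∎

### S2.2 Proof of Theorem 3

We write expected length as an integral of inclusion probabilities, following Pratt (1961). Fix $(x,D)$. Let $\pi(\theta\mid y)=\phi(\theta;\tilde\theta(y;\psi_*),s(A_*)^2)$ and $\lambda=s(A_*)/\phi(z)$. The oracle interval is $I^*=\{\theta:\lambda\pi(\theta\mid y_i)\ge1\}$.

Put $e_0=P(\theta_i\in I\mid B_i=0)-(1-\alpha)$. Given $B_i=0$ and all the data, $\theta_i$ has density $\pi(\cdot\mid y_i)$. Therefore
$$
\mathcal R:=E_0|I|-2zs(A_*)-\lambda e_0=E_0\int|1_I(\theta)-1_{I^*}(\theta)|\,|1-\lambda\pi(\theta\mid y_i)|\,d\theta. \tag{S9}
$$

Since $\alpha<1/2$, we can choose $0<z_1<z_2$ and $c_*>0$ with $\Phi(z_2)-\Phi(z_1)=\alpha+2c_*$. Let $w=z_1/2$, $\mu=x^\top\beta_*$ and $J=[\mu+T,\mu+T+w]$. Define
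$$
e_J=\frac1w\int_JP(\theta_i\in I\mid\theta_i=\theta)\,d\theta-(1-\alpha),\qquad W(T)=\frac{w}{2\sqrt V}\,e^{-(T-w)^2/(2V)} .
$$

**Lemma S4.** *If $D=1$ and $T$ exceeds a constant, every confidence set satisfies $\mathcal R\ge W(T)(e_J+2c_*)$.*

*Proof.* Let $\theta\in J$ and $y\in[\theta-z_2,\theta-z_1]$. For large $T$ we have $0\le y-\mu\le T-w$. Also $\theta-\tilde\theta(y;\psi_*)\ge(T-z_2)/V$, so $\lambda\pi(\theta\mid y)\le1/2$. Moreover,
$$
\phi(y;\mu,V)\ge V^{-1/2}e^{-(T-w)^2/(2V)}\phi(y;\theta,1).
$$
The other areas are independent of area $i$. Restricting (S9) to these pairs $(\theta,y)$ thus gives
$$
\mathcal R\ge\frac{W(T)}{w}\int_JP(\theta\in I,\ \theta-z_2\le y_i\le\theta-z_1\mid\theta_i=\theta)\,d\theta .
$$
The integrand is at least $P(\theta\in I\mid\theta_i=\theta)+\alpha+2c_*-1$. ∎

**Proof of (i).** Take $D=1$, and let $x$ maximize $x^\top\beta_*$ over $\mathcal X$. Let $\delta$ be uniform on $J$, and define $\omega$ by $\lambda\omega/(1-\omega)=W(T)$. Then $\omega\le\bar\omega$ for large $T$.

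By the definition of UC and Lemma S4,
$$
\mathrm{UC}\ge-(1-\omega)e_0-\omega e_J,\qquad\mathrm{EL}\ge\lambda e_0+W(T)(e_J+2c_*).
$$
Multiply the first inequality by $\lambda/(1-\omega)$ and add it to the second. The terms in $e_0$ and $e_J$ cancel, leaving
$$
\mathrm{EL}+\frac{\lambda}{1-\omega}\,\mathrm{UC}\ge2c_*W(T).
$$

It remains to choose $T$. For $\theta\in J$ and any $x'\in\mathcal X$, the distance $d=\theta-x'^\top\beta_*$ lies in $[T,T+C]$. Completing the square bounds the $y$-integral in (2) at $(x',D')$ by
$$
C(1+d^2)\exp\Big[-\frac{\gamma d^2}{2\{A_*+(1+\gamma)D'\}}\Big].
$$
Since $D'\le1$, this gives
$$
\rho_\gamma\le CT^2e^{-\kappa T^2/(2V)}. \tag{S10}
$$
Take $T=t_\kappa+w'$, where $w/(1+\kappa)<w'<w$. By (S1), for small $\eta$,
$$
\omega\rho_\gamma\le CT^2\eta\,e^{-\{(1+\kappa)w'-w\}t_\kappa/V}\le\eta,\qquad W(T)\ge c\,\eta^{a_\gamma}e^{(w-w')t_\kappa/V}.
$$
This proves (i). ∎

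**Proof of (ii).** We use Le Cam's two-point method. Take $x\ne0$ and $D=1$, and compare $\beta_*$ with $\beta_*+c_0m^{-1/2}x$. For small $c_0$, both parameters lie in $\Psi$. The Kullback–Leibler divergence between the two data laws is at most $Cc_0^2$, so their total variation distance is at most $1/2$.

The two oracle intervals differ by the shift $\Delta=c_0m^{-1/2}\|x\|^2/V$. Consider the middle third of the segment between their right endpoints. At each of its points, $I$ disagrees with one of the two oracle intervals, and both weights $|1-\lambda\pi|$ are at least $c\Delta$.

For every sample, the two inner integrals in (S9) therefore sum to at least $c\Delta^2$. Integrating against the minimum of the two data densities shows that one of the two values of $\mathcal R$ is at least $c/m$. Finally, $\mathcal R\le\mathrm{EL}+\lambda\,\mathrm{UC}$ when $\omega=0$. ∎

### S2.3 Proof of Theorem 4

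By translation, assume $\beta_*=0$. Let
$$
T_m=(2V\log m)^{1/2},\qquad\sigma=\frac{\kappa}{4V},\qquad u_0=(1+\sigma)T_m,\qquad T=\sqrt{1-2\xi}\,T_m,
$$
and let $J=[T,T+w]$. Let $\nu_0$ be a point mass at $u_0$ of size $\omega_0=m^{-1+\kappa(2\sigma+\sigma^2)}$. Let $\nu_1$ be $\nu_0$ plus a mass $\omega_1=m^{-1+\kappa\sigma/4}$ spread uniformly on $J$. Both masses tend to zero.

The calculation behind (S10) gives
$$
\omega\rho_\gamma\le m^{-1-\kappa+o(1)}\ \text{ under }\nu_0,\qquad\omega\rho_\gamma\le m^{-1-\kappa+\kappa\sigma/4+2\kappa\xi+o(1)}\ \text{ under }\nu_1 .
$$
Suppose that the bound in the theorem holds for infinitely many $m$. Under $\nu_0$ it gives $\mathcal R\le\mathrm{EL}+\lambda\,\mathrm{CE}\le m^{-1+\xi+o(1)}$. Since $W(T)=m^{-1+2\xi+o(1)}$, Lemma S4 forces $e_J\le-2c_*+o(1)$.

Let $f_0,f_1$ be the densities of one observation under $\nu_0,\nu_1$. Let $f_J$ be the average of $\phi(\cdot;\theta,1)$ over $\theta\in J$. Then $f_1-f_0=\omega_1\{f_J-\phi(\cdot;0,V)\}$. Jensen's inequality and the identity $\int\phi(y;\theta,1)^2/\phi(y;u_0,1)\,dy=e^{(u_0-\theta)^2}$ give
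$$
\int\frac{(f_1-f_0)^2}{f_0}\le\omega_1^2\Big\{\frac{e^{(u_0-T)^2}}{\omega_0}+\frac1{1-\omega_0}\Big\}\le Cm^{-1-3\kappa\sigma/2+2V(1+\sigma-\sqrt{1-2\xi})^2}.
$$
At $\xi=0$ the exponent equals $-1-\kappa\sigma$, so the right side is $o(1/m)$ for small $\xi$. The total variation distance between the two laws of the other $m-1$ areas then tends to zero.

The quantity $e_J$ depends on $\nu$ only through the law of those areas. Hence $e_J\le-c_*$ under $\nu_1$ for large $m$, and so $\mathrm{CE}\ge c_*\omega_1$.

On the other hand, the assumed bound under $\nu_1$ gives
$$
\mathrm{CE}\le m^{-1+\xi+a_\gamma(\kappa\sigma/4+2\kappa\xi)+o(1)}.
$$
Because $a_\gamma<1$, this is $o(\omega_1)$ for small $\xi$, a contradiction. ∎
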